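\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Hilbert's dichotomy and sharp degree bounds for\\ sum of squares Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Parrilo proved that a homogeneous system with a homogeneous polynomial Lyapunov function also has one whose inequalities are certified by sums of squares (sos), possibly of higher degree. We determine how large this increase can be. Among homogeneous vector fields of odd degree $m$ on $\R^n$ that have a \emph{quadratic} Lyapunov function, the least degree of an sos Lyapunov function is bounded if and only if $n\le2$, $m=1$, or $(n,m)=(3,3)$. In particular, it is unbounded for cubic vector fields, as those authors predicted, and this happens already on $\R^4$. Outside the three cases, every other semidefinite representable certificate of the derivative inequality fails too, over any finite-dimensional space of homogeneous semialgebraic candidates. We prove the same impossibility for switched linear systems of a fixed size that have a quartic common Lyapunov function. Finally, if a fixed Lyapunov function decreases with margin $\eps$, then the worst-case degree of an sos Lyapunov function has order exactly $\eps^{-1/4}$. This order is attained by cubic vector fields and by switched linear systems, in fixed dimension.
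\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_r$ be homogeneous polynomial vector fields on $\R^n$, and consider the system
\begin{equation}\label{eq:sys}
\dot x=f_i(x),\qquad i\in\{1,\dots,r\},
\end{equation}
under arbitrary switching. For $r=1$ this is a differential equation, and for linear $f_i$ it is a switched linear system. The origin is globally asymptotically stable if some homogeneous polynomial $V$ satisfies
\begin{equation}\label{eq:lyap}
V(x)>0,\qquad -\ip{\nabla V(x)}{f_i(x)}>0\qquad\text{for all }x\ne0\text{ and all }i.
\end{equation}
The usual computational approach, which goes back to Parrilo~\cite{Parrilo}, looks instead for a Lyapunov function $W$ with
\begin{equation}\label{eq:sos}
W\ \text{sos},\qquad -\ip{\nabla W}{f_i}\ \text{sos for all }i,
\end{equation}
where sos stands for ``sum of squares''. For a fixed degree of $W$, this is a semidefinite program. We call a Lyapunov function satisfying (\ref{eq:sos}) an \emph{sos Lyapunov function}.

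Ahmadi and Parrilo~\cite{AP} showed that if $V$ satisfies (\ref{eq:lyap}), then some power of $V$ satisfies (\ref{eq:sos}). Their theorem gives no bound on the power. Since the degree of $W$ determines the size of the semidefinite program, it leaves the following question.

\medskip
\noindent{\bf Problem 1:} If (\ref{eq:sys}) has a Lyapunov function of low degree, how large can the least degree of an sos Lyapunov function be? Could another semidefinite certificate of nonnegativity avoid the increase?
\medskip

On complexity grounds, it is predicted in~\cite[Sec.~3]{AP} that the increase is unbounded for cubic vector fields with a quadratic Lyapunov function, if the dimension is allowed to grow. The obstacle to a proof is also identified there. It is easy to arrange that $-\dot V$ is not sos for one given $V$, but one has to defeat every other Lyapunov function as well. The separation exhibited in~\cite{AP,APcdc} is between degrees $2$ and $4$, for a nonhomogeneous planar vector field.

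\subsection{Contributions}

In Section~\ref{sec:hilbert}, we classify the dimensions $n$ and odd degrees $m$ in which a quadratic Lyapunov function guarantees an sos Lyapunov function of bounded degree (Theorem~\ref{thm:hilbert}). They are exactly those for which every nonnegative form of degree $m+1$ in $n$ variables is sos. So either degree $2$ always suffices or no degree does. This proves the prediction of~\cite{AP} with no complexity assumption and in dimension four, the smallest possible. The theorem also answers the second half of Problem~1: the sos cone may be replaced by any projected spectrahedron of nonnegative semialgebraic functions, and the conclusion is the same.

In Section~\ref{sec:switched}, we prove the corresponding impossibility for switched \emph{linear} systems on $\R^{40}$ with a quartic common Lyapunov function (Theorem~\ref{thm:switched}). Degree four is the least possible, since for quadratic Lyapunov functions and linear modes (\ref{eq:lyap}) implies (\ref{eq:sos}).

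In Section~\ref{sec:rate}, we find the rate at which the degree blows up. An explicit cubic vector field on $\R^{10}$, along which $|x|^2$ decreases with margin $\eps$, needs sos degree at least $c\,\eps^{-1/4}$. So does our switched linear system (Theorem~\ref{thm:lower}). This is exponential in the number of bits of the input. The bound covers nonhomogeneous candidates, multipliers $|x|^{2N}$, and the rational Lyapunov functions of~\cite{AEK}. Conversely, in every dimension a power of $V$ of order $\eps^{-1/4}$ is an sos Lyapunov function (Theorem~\ref{thm:upper}). In the worst case, then, taking powers as in~\cite{AP} is optimal up to a constant factor.

The lower bounds share one idea. We use the part of the dynamics that conserves $V$, and hence is invisible in $\dot V$, to constrain all competing Lyapunov functions. Each competitor is forced to reproduce the local behavior of $\dot V$ near one point.

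\subsection{Related literature}

Many stable systems have no polynomial Lyapunov function of low degree, or none at all. See~\cite{MBC,AJ,MCS} for switched linear systems, \cite{Ahmadi,AEK,LF} for homogeneous vector fields, and~\cite{ZZG} for exponential degree bounds on a ball. In those results it is the Lyapunov inequalities themselves that fail in low degree, so they do not measure the gap between (\ref{eq:lyap}) and (\ref{eq:sos}). From this literature we borrow the device of damping a marginally stable system and passing to a limit of normalized Lyapunov functions.

Our algebraic ingredients have the following origins. Scheiderer~\cite{SchSh} proved that the cone of nonnegative forms is a projected spectrahedron only in Hilbert's cases. Lemma~\ref{lem:shadow} is his mechanism, in the elementary form given by Fawzi~\cite{Fawzi}. That theorem does not by itself settle Problem~1, because of the freedom in $W$; see Remark~\ref{rem:radial}. Degenerating a form by a linear substitution is Reznick's idea~\cite{Rez05}, and the obstruction behind Lemma~\ref{lem:jet} is that of a ``bad point''~\cite{Delzell}.

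For a \emph{given} form with minimum $\eps$ on the sphere, degree bounds of order $\eps^{-1}$ and $\eps^{-1/2}$ are due to Reznick~\cite{Rez95} and to Fang and Fawzi~\cite{FF}. Upper and lower bounds for such static problems are under active study~\cite{Opt,ZG,Avg}. In particular, the Choi--Lam quartic with a dummy variable serves as a hard instance in~\cite{Avg}. We prove the static estimate that we need (Lemma~\ref{lem:sphere}) only to show that our lower bounds are sharp, and we make no priority claim for it.

\section{Preliminaries}\label{sec:prelim}

A \emph{form} is a homogeneous polynomial, $|\cdot|$ is the Euclidean norm, and $e$ is the first coordinate vector. The letter $C$ denotes a constant that may change from line to line. Hilbert~\cite{Hilbert} showed that all nonnegative forms of even degree $\ell\ge2$ in $n$ variables are sos exactly when $n\le2$, $\ell=2$, or $(n,\ell)=(3,4)$.

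We use two simple facts about an asymptotically stable system (\ref{eq:sys}). First, a function that is continuous, positively homogeneous of positive degree, and nonincreasing along trajectories is nonnegative, because trajectories tend to $0$. Second, suppose that a nonconstant polynomial $W$ has every $-\ip{\nabla W}{f_i}$ sos. Then its top homogeneous component has the same property, since the top component of an sos polynomial is sos (cf.~\cite[Sec.~4]{AP}). Lower bounds for forms therefore apply to all polynomials.

A \emph{projected spectrahedron} is an affine image of a set $\{Z\in\mathcal L: Z\succeq0\}$, where $\mathcal L$ is an affine space of symmetric matrices.

\begin{definition}
A \emph{semidefinite scheme} on $\R^n$ is a pair $(\mathcal V,\mathcal K)$ of the following kind.
\begin{itemize}
\item $\mathcal V$ is a finite-dimensional space of locally Lipschitz semialgebraic functions on $\R^n\setminus\{0\}$, positively homogeneous of a common degree $\gamma>0$.
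\item $\mathcal K$ is a projected spectrahedron in a finite-dimensional space of semialgebraic functions on $\R^n\setminus\{0\}$, and all its members are nonnegative.
\end{itemize}
The scheme \emph{certifies} (\ref{eq:sys}) if some $W\in\mathcal V$ is positive almost everywhere and each $-\ip{\nabla W}{f_i}$ agrees almost everywhere with a member of $\mathcal K$.
\end{definition}

The program (\ref{eq:sos}) for forms of a fixed degree is an example. So are its variants with a fixed multiplier, with rational candidates having a fixed denominator, or with piecewise polynomial candidates on a fixed conic partition. Bilinear searches for $W$ together with a multiplier of $\dot W$ are not schemes.

\begin{lemma}[after~\cite{SchSh,Fawzi}]\label{lem:shadow}
Given finitely many schemes on $\R^n$, there is a closed ball $B\not\ni0$ with the following properties for each of them. All members of $\mathcal V$ are analytic near $B$. Moreover, let $\iota$ be an analytic map, defined near a closed Euclidean ball $B'$, with $\iota(B')\subset B$. Then for every positive multiple $p$ of a member of $\mathcal K$ there is a vector-valued analytic map $h$ with
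\[
p\circ\iota=|h|^2\ \text{ on }B',\qquad \|h\|_{C^4(B')}^2\le C\max_{B'}\,p\circ\iota ,
\]
where $C$ does not depend on $p$.
\end{lemma}

\begin{proof}
Write $\mathcal K=\{p_Z: Z\in\mathcal L,\ Z\succeq0\}$, with $p_Z$ affine in $Z$. We may assume that this set is nonempty and, after passing to a face of the semidefinite cone, that $\mathcal L$ contains a positive definite matrix. For each $x$, semidefinite duality gives $Y(x)\succeq0$ and $\lambda(x)\ge0$ with
\[
p_Z(x)=\operatorname{tr}(ZY(x))+\lambda(x)\qquad\text{for all }Z\in\mathcal L.
\]
By semialgebraic choice, we can take $Y$ and $\lambda$ semialgebraic. Every member of $\mathcal K$ is then a sum of squares of elements of the space $\mathcal H$ spanned by $\sqrt\lambda$ and the entries of $Y^{1/2}$.

A semialgebraic function is analytic on a dense open set~\cite{BCR}. Choose $B$ so that all members of all the spaces $\mathcal V$ and $\mathcal H$ are analytic near it. Let the vector $b$ list an $L^2(B')$-orthonormal basis of $\mathcal H\circ\iota$. Then $p\circ\iota=|Gb|^2$ for a constant matrix $G$, whose squared Frobenius norm is $\int_{B'}p\circ\iota$. Take $h=Gb$.
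\end{proof}

Linear changes of coordinates take schemes to schemes. After an orthogonal change and a dilation, we may thus assume that $B$ is centered at $e$.

\section{Vector fields with a quadratic Lyapunov function}\label{sec:hilbert}

For odd $m$, let $\mathcal F_{n,m}$ be the set of homogeneous polynomial vector fields of degree $m$ on $\R^n$ for which (\ref{eq:lyap}) holds with a quadratic form $V$.

\begin{theorem}\label{thm:hilbert}
The following are equivalent.
\begin{enumerate}
\item[(i)] $n\le2$, or $m=1$, or $(n,m)=(3,3)$.
\item[(ii)] Every $f\in\mathcal F_{n,m}$ has a quadratic sos Lyapunov function.
\item[(iii)] There is $D$ such that every $f\in\mathcal F_{n,m}$ admits a nonconstant polynomial $W$ of degree at most $D$ with $-\dot W$ sos.
\item[(iv)] There are finitely many semidefinite schemes such that every $f\in\mathcal F_{n,m}$ is certified by one of them.
\end{enumerate}
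\end{theorem}

The proof uses two nonnegative forms of Robinson~\cite{Robinson} (see also~\cite{Rez00}):
\begin{align*}
R_4(y,T)&=\sum_{i=1}^3y_i^2(y_i-T)^2+2y_1y_2y_3(y_1+y_2+y_3-2T),\\
R_6(y,T)&=y_1^6+y_2^6+T^6-y_1^4(y_2^2+T^2)-y_2^4(y_1^2+T^2)-T^4(y_1^2+y_2^2)+3y_1^2y_2^2T^2.
\end{align*}
We attach to them the following data.
\[
\begin{array}{c|ccccc}
R&k&a&\Gamma&\eta^*&q(s,T)\\ \hline
R_4&3&2&\{0,1\}^3&(1,1,1)&s(s-T)\\
R_6&2&3&\{-1,0,1\}^2&(0,0)&s(s^2-T^2)
\end{array}
\]
In both cases $R$ has degree $2a$, and $k(a-1)=a+1$. The polynomial $R(\cdot,1)$ is positive at $\eta^*$ and vanishes at all other points of the grid $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Hilbert's theorem gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. For (iii)$\Rightarrow$(iv), pass to top homogeneous components and use one scheme for each degree up to $D$.

Suppose now that (i) fails and (iv) holds. Let $B$ be the ball of Lemma~\ref{lem:shadow}, centered at $e$. We use $R=R_4$ if $n\ge4$, and $R=R_6$ if $n=3$. In either case $n-1\ge k$ and $m\ge2a-1$.

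\emph{The vector fields.} Write $x=(t,y)\in\R\times\R^{n-1}$, and put $q_i=q(y_i,T)$. Every monomial of degree $2a$ in $y_1,\dots,y_k$ is divisible by some $y_i^a$, and $q_i\equiv y_i^a$ modulo $T$. Hence
\[
R(y,T)=\sum_{i=1}^kq_i\,r_i(y)+T\,c(y,T)
\]
for forms $r_i$ of degree $a$ and a form $c$ of degree $2a-1$. Substitute $T=\delta t$, and let $F^\delta$ be the vector field
\begin{equation}\label{eq:F}
\dot t=-t^{a-2}\sum_{j=1}^{n-1}q_jy_j-\delta\,c(y,\delta t),\qquad
\dot y_j=t^{a-1}q_j-\frac1a\sum_{i=1}^kq_i\frac{\partial r_i}{\partial y_j}.
\end{equation}
The first terms of these equations together conserve $|x|^2$. Euler's identity then gives $\ip{x}{F^\delta}=-R(y,\delta t)\le0$. So for $\delta>0$ the field
\[
f^\delta=|x|^{m-2a+1}F^\delta-\delta^8|x|^{m-1}x
\]
belongs to $\mathcal F_{n,m}$, with Lyapunov function $|x|^2$.

One of the schemes certifies $f^\delta$ for a sequence $\delta\to0$, by functions $W_\delta$. Scale them so that $\max_BW_\delta=1$. Since $\mathcal V$ is finite-dimensional, a subsequence converges in $C^1(B)$ to some $W_0\in\mathcal V$. On $B$, this limit is analytic, nonnegative and not identically zero, and $\ip{\nabla W_0}{F^0}\le0$.

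\emph{The limit is positive at $e$.} Suppose that $W_0(e)=0$. By homogeneity and analyticity, $W_0(1,y)$ is not identically zero near $y=0$. Its lowest-order Taylor term is thus a nonzero nonnegative form $P(y)$, say of degree $\ell\ge1$. At $t=1$ and $\delta=0$, (\ref{eq:F}) reads
\[
\dot t=O(|y|^{a+1}),\qquad \dot y_j=y_j^a+O(|y|^{a+1}).
\]
Also $\partial_tW_0(1,y)=O(|y|^\ell)$ by Euler's identity. The terms of order $\ell+a-1$ in $\ip{\nabla W_0}{F^0}\le0$ therefore give
\[
\sum_jy_j^a\,\frac{\partial P}{\partial y_j}\le0\qquad\text{on }\R^{n-1}.
\]
So $P$ is nonincreasing along $\dot y_j=y_j^a$. Every trajectory of this system in the positive orthant tends to $0$ in backward time. Hence $P\le0$ on the orthant, which forces $P=0$. This contradiction shows that $W_0(e)>0$, and so $\partial_tW_0(e)=\gamma W_0(e)>0$.

\emph{The grid.} The functions $-\ip{\nabla W_\delta}{f^\delta}$ are uniformly bounded on $B$. By Lemma~\ref{lem:shadow} and continuity, they equal $|h_\delta|^2$ on $B$, with $h_\delta$ bounded in $C^4(B)$. For $\eta\in\Gamma$, let $x_\eta=(1,\delta\eta,0,\dots,0)$. All the $q_j$ vanish at $x_\eta$, so $F^\delta(x_\eta)=-\delta^{2a}R(\eta,1)\,e$. Consequently
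\begin{equation}\label{eq:grid}
|h_\delta(x_\eta)|^2=\delta^{2a}R(\eta,1)\bigl(\gamma W_0(e)+o(1)\bigr)+O(\delta^8).
\end{equation}
In particular, $h_\delta(x_\eta)=O(\delta^4)$ for $\eta\ne\eta^*$.

Take the finite difference of $h_\delta$ over the grid, of order $a-1$ in each of $y_1,\dots,y_k$. It is a fixed linear combination of the vectors $h_\delta(x_\eta)$, with all coefficients nonzero. Its total order is $k(a-1)=a+1\le4$, so it is $O(\delta^{a+1})$. It follows that $|h_\delta(x_{\eta^*})|^2=O(\delta^{2a+2})$. This contradicts (\ref{eq:grid}).
\end{proof}

\begin{example}
For $(n,m)=(4,3)$, take $r_1=y_1^2+2y_2y_3$ and its cyclic shifts. With $q_i=y_i(y_i-\delta t)$, the field $f^\delta$ is
\begin{align*}
\dot t&=-(1-\delta)(q_1y_1+q_2y_2+q_3y_3)-2\delta y_1y_2y_3-\delta^8|x|^2t,\\
\dot y_1&=q_1(t-y_1)-q_2y_3-q_3y_2-\delta^8|x|^2y_1,
\end{align*}
with $\dot y_2,\dot y_3$ obtained by cyclic shifts. For every $\delta>0$, the function $|x|^2$ proves global asymptotic stability. For sos schemes any ball can serve as $B$, so the least degree of an sos Lyapunov function for this field tends to infinity as $\delta\to0$.
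\end{example}

\begin{remark}\label{rem:radial}
Making $-\dot V$ a difficult positive form is not enough. Consider $\dot x=-p(x)x$, with $p$ any positive definite form. The Positivstellensatz gives sos polynomials with $\sigma_1p=1+\sigma_2$ on the unit sphere, of degree bounded in terms of $n$ and $\deg p$ alone~\cite{LPR}. After averaging over $x\mapsto-x$ and homogenizing, $\sigma_1$ is an sos Lyapunov function. So these systems have bounded sos degree in each dimension, because $W$ can act as a denominator for $p$. The conservative terms in (\ref{eq:F}) prevent this by keeping $W_\delta(e)$ away from zero.
\end{remark}

\section{Switched linear systems with a quartic Lyapunov function}\label{sec:switched}

\begin{theorem}\label{thm:switched}
There are a positive definite quartic form $V$ on $\R^{40}$ and a finite set $\mathcal A$ of matrices with the following properties. For every $\eps>0$, the switched system
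\[
\Sigma_\eps:\qquad \dot z=(A-\eps I)z,\quad A\in\mathcal A,
\]
satisfies $\dot V\le-4\eps V$ in each mode. Yet for any finitely many semidefinite schemes there is a linear change of coordinates after which, for all small $\eps>0$, none of them certifies $\Sigma_\eps$.
\end{theorem}

We work with a perturbation of the Choi--Lam form~\cite{CL},
\[
Q(y)=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4+\tfrac1{25}(y_1^4+y_2^4+y_3^4).
\]
It is positive definite by the arithmetic--geometric mean inequality. Suppose that $Q=|\sum_{i\le j}c_{ij}y_iy_j|^2$ with vectors $c_{ij}$. Comparing coefficients gives $|c_{44}|=1$, and for distinct $i,j\le3$ it gives $|c_{ii}|=1/5$, $|c_{i4}|^2\le2/5$ and $|c_{ij}|^2\le27/25$. The coefficient of $y_1y_2y_3y_4$ then has modulus at most $6\sqrt{54/125}<4$. Thus $Q$ is not sos. The sos cone is closed, so we can fix $\theta\in(0,1)$ such that no quartic form $P$ with $|P-Q|\le\theta Q$ is sos.

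\begin{lemma}\label{lem:jet}
There is no sequence consisting of numbers $\eps_j\to0$, functions $v_j$, vector-valued maps $h_j$, and polynomial maps $T_j$ of degree at most two, such that on a fixed ball about $0\in\R^4$, with a fixed $C$,
\[
|h_j-T_j|\le C|y|^3,\qquad |v_j-1|\le C|y|+o(1),\qquad
\bigl||h_j|^2-(Q+\eps_j)v_j\bigr|\le\theta(Q+\eps_j)v_j .
\]
\end{lemma}

\begin{proof}
The sos polynomials $|T_j|^2$ would be bounded on the ball. A subsequence would converge to an sos polynomial $P$ of degree at most four, with $|P-Q|\le\theta Q+O(|y|^5)$. Then $P$ is a quartic form, and scaling gives $|P-Q|\le\theta Q$. This contradicts the choice of $\theta$.
\end{proof}

\subsection{The construction}

Write $x=(t,y)\in\R\times\R^4$, and regard $Q$ as a form in $x$. Let $\mathcal P$ be the $35$-dimensional space of cubic forms on $\R^5$, with an orthogonally invariant inner product. The state is $z=(x,\zeta)\in\R^5\times\mathcal P$. For a small $\tau>0$, set
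\[
V(z)=|z|^4+4\tau\,\zeta(x).
\]

Let $\mathcal N$ be the space of pairs $(\beta,E)$, with $\beta\in\R$ and $E:\R^5\to\mathcal P$ linear, such that $(Ex)(x)=\beta|x|^4$ for all $x$. For every unit vector $x$, the map $(\beta,E)\mapsto Ex$ takes $\mathcal N$ onto $\mathcal P$. By symmetry, it suffices to check this at $x=e$. Any cubic can be written as $\zeta(x)=\beta t|x|^2+\sum_jy_jp_j(x)$ with quadratic forms $p_j$. The formula
\[
(Ex)(x')=\beta\ip{x}{x'}|x'|^2+\sum_j(ty_j'-t'y_j)\,p_j(x')
\]
then defines a pair in $\mathcal N$ with $Ee=\zeta$.

Fix a basis $(\beta_k,E_k)$, $k\ge1$, of $\mathcal N$. Define $E_0$ by $(E_0x)(x')=-\frac14\ip{\nabla Q(x')}{x}$, so that $(E_0x)(x)=-Q(y)$. By surjectivity and compactness, there is $L$ such that for every unit $x$ we can write
\begin{equation}\label{eq:span}
E_0x=\sum_ks_kE_kx\quad\text{with}\quad\sum_k|s_k|\le\frac{\theta L}2,\qquad\text{and then}\quad\sum_ks_k\beta_k=-Q(y).
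\end{equation}
The last equality follows by evaluating the first at $x$.

Define $\Lambda:\R^5\to\mathcal P$ by $\ip{\zeta}{\Lambda x}=t\zeta(e)+\ip{\nabla_y\zeta(e)}{y}$. The set $\mathcal A$ contains two kinds of matrices.
\begin{itemize}
\item For $(\beta,E)=(0,E_0)$ and for each $(\beta,E)=(0,E_0)\pm L(\beta_k,E_k)$, it contains the matrix of
\begin{equation}\label{eq:modes}
\dot x=-\beta x-\tau^{-1}E^*\zeta+\Lambda^*\zeta,\qquad \dot\zeta=3\beta\zeta+\tau^{-1}(Ex-\zeta).
\end{equation}
The matrix belonging to $(0,E_0)$ is denoted by $A_0$.
\item For $1\le j\le4$, it contains $\pm J_j$. Here $J_j$ generates the action $(x,\zeta)\mapsto(Ox,\zeta\circ O^{-1})$ of the rotations $O$ of the $(t,y_j)$-plane.
\end{itemize}

\begin{lemma}\label{lem:V}
For small $\tau$, the form $V$ is positive definite and $\ip{\nabla V}{Az}\le0$ for all $A\in\mathcal A$.
\end{lemma}

\begin{proof}
Positive definiteness is clear, and the rotations preserve $V$. In (\ref{eq:modes}) we have $(Ex)(x)=\beta|x|^4-Q(y)$. Therefore
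\begin{align*}
\tfrac14\dot V&=|z|^2\bigl(-\beta|x|^2+(3\beta-\tau^{-1})|\zeta|^2+\ip{\zeta}{\Lambda x}\bigr)+(Ex)(x)-\zeta(x)+\ip{\nabla\zeta(x)}{\tau\Lambda^*\zeta-E^*\zeta}\\
&\le-Q(y)-(\tau^{-1}-C)|z|^2|\zeta|^2+\bigl(|x|^2\ip{\zeta}{\Lambda x}-\zeta(x)\bigr),
\end{align*}
with $C$ independent of $\tau\le1$. The last bracket is a cubic in $x$ with no monomial $t^3$ or $t^2y_j$. It is thus at most $C|y|^2|x||\zeta|\le\frac12Q(y)+C'|x|^2|\zeta|^2$. Take $\tau^{-1}>C+C'$.
\end{proof}

We fix such a $\tau$ from now on.

\subsection{Rigidity of all Lyapunov functions}

\begin{proposition}\label{prop:rigid}
Let $U$ be locally Lipschitz away from $0$, positively homogeneous of degree $\gamma>0$, positive almost everywhere, and nonincreasing along $\Sigma_\eps$. Then $U(e)>0$, and for all unit $x\in\R^5$,
\begin{equation}\label{eq:rot}
\exp(-4\pi\gamma\eps)\,U(e)\le U(x,0)\le \exp(4\pi\gamma\eps)\,U(e).
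\end{equation}
If $U$ is differentiable at such a point $(x,0)$, then $S=-\ip{\nabla U}{(A_0-\eps I)z}$ satisfies there
\begin{equation}\label{eq:rigid}
|S-\gamma(Q+\eps)U|\le\theta\gamma(Q+\eps)U.
\end{equation}
\end{proposition}

\begin{proof}
The modes $\pm J_j-\eps I$ show that a rotation by an angle of modulus at most $\pi$ changes $U$ by a factor of at most $\exp(\pi\gamma\eps)$. Four such rotations take $x$ to $e$. This gives (\ref{eq:rot}).

If $U(e)=0$, then $U$ vanishes on $\R^5\times\{0\}$, and hence at all points
\[
\prod_{A\in\mathcal A}\exp\bigl(s_A(A-\eps I)\bigr)(x,0),\qquad s_A\ge0,
\]
where the product is taken in a fixed order. The vectors $E_ke$ span $\mathcal P$, so this expression is a submersion in $(x,s)$ near $(e,0)$. Then $U$ vanishes on an open set, contrary to the hypothesis.

Let $N=\tau^{-1}\nabla_\zeta U(x,0)$. In the damped mode belonging to $(\beta,E)$, the value of $-\dot U$ at $(x,0)$ is $\gamma(\beta+\eps)U-\ip{N}{Ex}$. Thus $S=\gamma\eps U-\ip{N}{E_0x}$, and the two modes with index $k$ give
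\[
|\gamma\beta_kU-\ip{N}{E_kx}|\le S/L .
\]
By (\ref{eq:span}),
\[
|S-\gamma(Q+\eps)U|=\Bigl|\sum_ks_k\bigl(\gamma\beta_kU-\ip{N}{E_kx}\bigr)\Bigr|\le\frac\theta2S .
\]
This implies $S\le2\gamma(Q+\eps)U$, and (\ref{eq:rigid}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switched}]
Lemma~\ref{lem:V} gives $\dot V\le-4\eps V$. Choose coordinates in which the ball of Lemma~\ref{lem:shadow} is centered at $e$. Suppose that one scheme certifies $\Sigma_{\eps_j}$, by functions $U_j$, for a sequence $\eps_j\to0$. By Fubini's theorem and continuity, $U_j$ is nonincreasing along all trajectories. So Proposition~\ref{prop:rigid} applies, and we write $S_j$ for the corresponding function $S$.

Put $\iota(y)=(\sqrt{1-|y|^2},y,0)$ for $y$ in a small ball. By (\ref{eq:rot}), the functions $v_j=U_j\circ\iota/U_j(e)$ tend uniformly to $1$. By (\ref{eq:rigid}), the functions $S_j\circ\iota/(\gamma U_j(e))$ are uniformly bounded. Lemma~\ref{lem:shadow} writes them as $|h_j|^2$, with $h_j$ bounded in $C^4$. Let $T_j$ be the quadratic Taylor polynomial of $h_j$ at $0$. Then (\ref{eq:rigid}) contradicts Lemma~\ref{lem:jet}.
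\end{proof}

\section{The degree as a function of the margin}\label{sec:rate}

Let $g=\frac14\nabla Q$. For $x=(u,y,w)\in\R^2\times\R^4\times\R^4$, define the cubic vector field
\begin{equation}\label{eq:cubic}
f_\eps(x)=G(x)-\bigl(\ip yw+\eps|x|^2\bigr)x,\qquad
G(x)=\begin{pmatrix}-u_2^3\\ u_1u_2^2-(|y|^2+3|w|^2)u_2\\ u_2^2\,y+|x|^2w-g(y)\\ 3u_2^2\,w\end{pmatrix}.
\end{equation}
Since $\ip{x}{G}=|x|^2\ip yw-Q(y)$, we have
\[
\ip{x}{f_\eps(x)}=-Q(y)-\eps|x|^4 .
\]
So $|x|^2$ is a Lyapunov function for every $\eps>0$.

By an \emph{sos certificate of degree $d$} for (\ref{eq:sys}) we mean a nonzero form $W$ of degree $d$, together with a number $0<\gamma\le d$, such that all the forms
\[
S_i=-|x|^2\ip{\nabla W}{f_i}+(d-\gamma)W\ip{x}{f_i}
\]
are sos. On the unit sphere, $S_i$ equals $-\dot U$ for the function $U=W/|x|^{d-\gamma}$. By Section~\ref{sec:prelim}, $W\ge0$ when the system is asymptotically stable.

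The case $\gamma=d$ covers (\ref{eq:sos}). Replacing $W$ by $|x|^{2N}W$ while keeping $\gamma$ covers multipliers $|x|^{2N}$. The case $\gamma<d$ also covers rational Lyapunov functions whose denominator is a power of $|x|^2$, as in~\cite{AEK}.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all $\eps>0$, every sos certificate for $f_\eps$ or for $\Sigma_\eps$ has degree at least $c\,\eps^{-1/4}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Fix a positive definite form $V$ on $\R^n$ and an integer $m$. There is $C$ with the following property. Let the $f_i$ be homogeneous of degree at most $m$, and suppose that on the unit sphere $|f_i|\le1$ and $-\ip{\nabla V}{f_i}\ge\eps$, where $0<\eps\le1$. Then $V^k$ is an sos Lyapunov function for (\ref{eq:sys}) for all even $k\ge C\eps^{-1/4}$.
\end{theorem}

After a constant rescaling of time, Theorem~\ref{thm:upper} applies to $f_\eps$ and to $\Sigma_\eps$. For both, the least degree of an sos Lyapunov function is therefore $\Theta(\eps^{-1/4})$ as $\eps\to0$.

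\subsection{A growth estimate for the cubic vector field}

The compactness argument of Section~\ref{sec:hilbert} has to be replaced by an estimate that is uniform in $d$. In (\ref{eq:cubic}), trajectories near the circle $y=w=0$ travel between $e$ and $-e$, losing almost no energy while $(y,w)$ expands. We show that this keeps a Lyapunov function from growing quickly away from $e$. The proof uses the classical polynomial inequalities of Bernstein, Markov and Chebyshev, and the two-constants theorem~\cite{Ransford}.

\begin{proposition}\label{prop:growth}
There are positive constants $B,\rho_0,\eps_0$ with the following property. Let $\eps\le\eps_0$ and $d^4\eps\le1$. Let $(W,\gamma)$ be an sos certificate of degree $d$ for $f_\eps$, with $W$ even in $u$. Then $W(e)>0$, and
\[
W(x)\le8\exp(Bd\rho^{3/2})\,W(e)\qquad\text{whenever }|x|=1,\ |y|\le\rho,\ |w|\le\rho^3,\ \rho\le\rho_0 .
\]
\end{proposition}

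\begin{proof}
Throughout, $\rho_0$ and then $\eps_0$ are taken small enough. Put $\xi=(y,w)$ and
\[
\Psi(\phi,\xi)=W\bigl(\sqrt{1-|\xi|^2}\,(\cos\phi,\sin\phi),\ \xi\bigr).
\]
Since $W$ is even in $u$, this is a polynomial in $\xi$ and a $\pi$-periodic trigonometric polynomial in $\phi$, both of degree at most $d$. Let $K_\rho=\{|y|\le\rho,\ |w|\le\rho^3\}$, and let $M(\rho)$ be the maximum of $\Psi$ on $\R\times K_\rho$. It is positive for $\rho>0$, because $W$ is nonnegative and nonzero.

The tangential part of $f_\eps$ on the unit sphere is $G+\alpha x$, where $\alpha=Q(y)-\ip yw$. In our coordinates, with $u_2^2=(1-|\xi|^2)\sin^2\phi$, it reads
\[
\dot\phi=u_2^2-(|y|^2+3|w|^2)\sin\phi\cos\phi,\quad
\dot y=u_2^2y+w-g(y)+\alpha y,\quad \dot w=3u_2^2w+\alpha w .
\]
Along this flow, $\dot U\le0$ and Euler's identity give
\begin{equation}\label{eq:psi}
\dot\Psi\le\gamma(Q+\eps)\Psi\le d(Q+\eps)\Psi .
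\end{equation}

\emph{Step 1: following the flow.} Let $0<\rho\le\rho_0$ and $\eta=\rho^{3/2}+\eps^{1/2}$. For $\xi\in K_{2\rho}$ and $\eta\le\phi\le\pi-\eta$, we have $\dot\phi=u_2^2(1+O(\rho^{1/2}))$ and $Q+\eps=O(\eta^2)$. Hence
\[
\frac{\mathrm dy}{\mathrm d\phi}=y+O\Bigl(\rho^{3/2}+\frac{\rho^3}{\sin^2\phi}\Bigr),\qquad
\frac{\mathrm dw}{\mathrm d\phi}=3w+O\Bigl(\rho^{7/2}+\frac{\rho^7}{\sin^2\phi}\Bigr),\qquad
\frac{\mathrm d\Psi}{\mathrm d\phi}\le\frac{Cd\eta^2}{\sin^2\phi}\Psi .
\]
The integral of $\sin^{-2}\phi$ over $[\eta,\pi-\eta]$ is at most $2/\eta$. Suppose that $\eta\le\phi'\le\phi\le\pi-\eta$ and $\xi\in K_{3\rho/2}$. By variation of constants, the backward trajectory from $(\phi,\xi)$ stays in $K_{2\rho}$ until it reaches a point $(\phi',\xi')$, and
\begin{equation}\label{eq:back}
\begin{gathered}
|y'|\le \exp(\phi'-\phi)|y|+C\rho^{3/2},\qquad |w'|\le \exp(3(\phi'-\phi))|w|+C\rho^{7/2},\\
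\Psi(\phi,\xi)\le \exp(Cd\eta)\,\Psi(\phi',\xi').
\end{gathered}
\end{equation}

\emph{Step 2: crossing $\phi=0$.} The flow does not cross $\phi=0$, so here we use the degree bound. Let $T$ be a trigonometric polynomial of degree at most $d$, with $|T|\le M_1$ on $\R$ and $|T|\le M_2\le M_1$ on $[-2\eta,-\eta]$. On the complex disc of radius $3\eta$ about $0$, we have $|T|\le\exp(3d\eta)M_1$. The two-constants theorem in this disc, slit along $[-2\eta,-\eta]$, gives
\begin{equation}\label{eq:two}
|T(\phi)|\le \exp(3d\eta)\,M_1^{1-\kappa}M_2^\kappa\qquad(-\eta\le\phi\le\eta).
\end{equation}
By scale invariance, $\kappa\in(0,1)$ is an absolute constant. Fix $\lambda\in(1,3/2)$ so close to $1$ that
\begin{equation}\label{eq:lambda}
(1-\kappa)\lambda^{3/2}+\kappa2^{-3/2}<1,\qquad(1-\kappa)\log\lambda<\kappa\log2 .
\end{equation}

Take a point where $M(\rho)$ is attained, with $-\eta\le\phi<\pi-\eta$. If $\phi>\eta$, flow backward to $\phi=\eta$. By (\ref{eq:back}), in either case we obtain $|\phi_1|\le\eta$ and $\xi_1\in K_{\lambda\rho}$ with $M(\rho)\le\exp(Cd\eta)\Psi(\phi_1,\xi_1)$.

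Next, for $\pi-2\eta\le\phi\le\pi-\eta$, flow backward from $(\phi,\xi_1)$ to the angle $\pi/2$. Since $\lambda\exp(-\pi/2)<1/3$, we arrive in $K_{\rho/2}$. By periodicity, $\Psi(\cdot,\xi_1)\le\exp(Cd\eta)M(\rho/2)$ on $[-2\eta,-\eta]$. Now (\ref{eq:two}) yields
\begin{equation}\label{eq:rec}
\log M(\rho)\le Cd(\rho^{3/2}+\eps^{1/2})+(1-\kappa)\log M(\lambda\rho)+\kappa\log M(\rho/2).
\end{equation}

\emph{Step 3: a maximum principle.} On $[\eps,\rho_0]$, consider the continuous function
\[
\Delta(\rho)=\log M(\rho)-Bd\bigl(\rho^{3/2}+\eps^{1/2}\log\rho\bigr).
\]
For a large constant $B$, (\ref{eq:lambda}) and (\ref{eq:rec}) give $\Delta(\rho)<(1-\kappa)\Delta(\lambda\rho)+\kappa\Delta(\rho/2)$ when $2\eps\le\rho\le\rho_0/2$. Chebyshev's inequality for the polynomial $s\mapsto\Psi(\phi,sy,s^3w)$ gives $M(\rho)\le4^{3d}M(\rho/2)$. So for large $B$ we also have $\Delta(\rho)<\Delta(\rho/2)$ when $\rho_0/2\le\rho\le\rho_0$.

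The maximum of $\Delta$ is therefore attained in $[\eps,2\eps]$. Since $d\eps^{1/2}\log(1/\eps)\le\eps^{1/4}\log(1/\eps)$ is small and $M$ is nondecreasing, we conclude that
\begin{equation}\label{eq:M}
M(\rho)\le2\exp(Bd\rho^{3/2})\,M(2\eps)\qquad(0\le\rho\le\rho_0).
\end{equation}

\emph{Step 4: comparison with $W(e)$.} Since $d\eps^{3/8}\le\eps^{1/8}$, (\ref{eq:M}) gives $M(\eps^{1/4})\le3M(2\eps)$. If $\xi\in K_{2\eps}$, then $s\xi\in K_{\eps^{1/4}}$ for $|s|\le\frac12\eps^{-3/4}$. Markov's inequality in $s$ gives
\[
|\Psi(\phi,\xi)-\Psi(\phi,0)|\le6d^2\eps^{3/4}M(2\eps)\le6\eps^{1/4}M(2\eps).
\]
Thus $M(2\eps)\le2M(0)$.

On the invariant circle $\xi=0$, Bernstein's inequality and (\ref{eq:psi}) give
\[
\partial_\phi\Psi\le dM(0)\min\{1,\eps/\sin^2\phi\}.
\]
The integral of the right side over $[0,\pi]$ is at most $4d\eps^{1/2}M(0)\le M(0)/2$. Hence $M(0)\le2\Psi(0,0)=2W(e)$. So $0<M(2\eps)\le4W(e)$, and (\ref{eq:M}) finishes the proof.
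\end{proof}

\subsection{Proof of the lower bound}

Because the exponent $3/2$ exceeds $1$, the growth estimate forces regularity at the scale $1/d$.

\begin{lemma}\label{lem:poisson}
Let $A,d\ge1$. Let $P:\R\to\R^N$ be a polynomial map of degree at most $Ad$ with
\[
|P(s)|\le A(1+d|s|)^2\exp(Ad|s|^{3/2})\qquad(|s|\le1/A).
\]
Then $|P(z)|\le C$ for all complex $|z|\le2/d$, where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
Pairing with real unit vectors reduces the claim to $N=1$. Put $\omega(s)=\min\{|s|^{3/2},|s|^{1/2}\}$. Using Chebyshev's inequality for $|s|>1/A$, we get
\[
\log|P(s)|\le C+2\log(1+d|s|)+Cd\,\omega(s)\qquad(s\in\R).
\]
In either half-plane, $\log|P(z)|$ is at most the Poisson integral of the right side. The range $|s|\le4/d$ contributes $O(1)$, since the integrand is bounded there. For $|s|>4/d$ and $|z|\le2/d$, the Poisson kernel is at most $3/(ds^2)$. This range also contributes $O(1)$, because $\omega(s)/s^2$ is integrable on $\R$.
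\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that, for one of the two families, there is a sequence of certificates with $d^4\eps\to0$. We omit the sequence index. For small $y$, put
\[
\iota_\pm(y)=\bigl(\pm\sqrt{1-|\psi(y)|^2},\ \psi(y)\bigr),
\]
where $\psi(y)=(y,0)$ for $\Sigma_\eps$ and $\psi(y)=(0,y,g(y))$ for $f_\eps$. Let $S$ be the sos form belonging to $A_0-\eps I$ or to $f_\eps$, respectively.

The field $f_\eps$ is equivariant under $u\mapsto-u$. In that case we can therefore average $W$ and assume that it is even in $u$; the average is nonzero because $W\ge0$. Moreover, $G$ vanishes at $\iota_\pm(y)$. So at these points $f_\eps=-(Q+\eps)x$ and $S=\gamma(Q+\eps)W$.

Define
\[
v=\frac{W\circ\iota_++W\circ\iota_-}{W(e)+W(-e)},\qquad
\sigma=\frac{S\circ\iota_++S\circ\iota_-}{\gamma\,(W(e)+W(-e))} .
\]
By Propositions~\ref{prop:rigid} and~\ref{prop:growth}, the denominators are positive, and in both cases there is a constant $A$ such that for $|y|\le1/A$,
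\begin{equation}\label{eq:both}
v(0)=1,\qquad0\le v\le A\exp(Ad|y|^{3/2}),\qquad|\sigma-(Q+\eps)v|\le\theta(Q+\eps)v .
\end{equation}

Odd powers of the square root cancel, so $v$ is a polynomial of degree $O(d)$. In the sos decomposition of $S$, split each squared form into its even and odd parts in the first coordinate. This gives
\[
\sigma=|h_0|^2+(1-|\psi|^2)|h_1|^2
\]
with polynomial maps $h_0,h_1$ of degree $O(d)$. We also have $d^4(Q+\eps)\le C(1+d|y|)^4$. So by (\ref{eq:both}), after enlarging $A$, Lemma~\ref{lem:poisson} applies to $v$, $d^2h_0$ and $d^2h_1$ on every line through $0$.

Now rescale by setting
\[
\tilde v(y)=v(y/d),\qquad \tilde h(y)=d^2\Bigl(h_0,\ \sqrt{1-|\psi|^2}\,h_1\Bigr)(y/d).
\]
Along each line through $0$, these functions extend holomorphically to a disc of fixed radius, with a uniform bound. Let $T$ be the quadratic Taylor polynomial of $\tilde h$ at $0$. On a fixed ball, Cauchy's estimates give $|\tilde v-1|\le C|y|$ and $|\tilde h-T|\le C|y|^3$. Finally, (\ref{eq:both}) becomes
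\[
\bigl||\tilde h|^2-(Q+d^4\eps)\tilde v\bigr|\le\theta(Q+d^4\eps)\tilde v .
\]
As $d^4\eps\to0$, this contradicts Lemma~\ref{lem:jet}.
\end{proof}

\subsection{The matching upper bound}

We use two known theorems. The first sharpens a decomposition of Fefferman and Phong~\cite{FP}. Primes denote derivative tensors, and norms are in $L^\infty(\R^n)$.

\begin{theorem}[Lerner and Morimoto~\cite{LM}]\label{thm:LM}
Every nonnegative $F\in C^{3,1}(\R^n)$ with bounded fourth derivative is a sum of at most $N_n$ squares of $C^{1,1}$ functions $b$, each satisfying
\[
\|b''\|^2+\|(b'b'')'\|+\|(bb'')''\|\le C_n\|F^{(4)}\|.
\]
The constants $N_n$ and $C_n$ depend only on $n$.
\end{theorem}

\begin{theorem}[Scheiderer~\cite{SchP}]\label{thm:Sch}
If $p$ and $q$ are positive definite forms of positive degree, then $pq^j$ is sos for some integer $j\ge0$.
\end{theorem}

\begin{lemma}\label{lem:sphere}
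Let $p$ be a form of even degree $\ell$ with $0\le p\le1$ on the unit sphere of $\R^n$, and let $0<\eps\le1$. Then $|x|^{2N}(p+\eps|x|^\ell)$ is sos for all $N\ge C\eps^{-1/4}$, where $C=C(n,\ell)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:LM} to $F(\phi)=p(\cos\phi_1,\dots,\cos\phi_n)$, and let $b$ be one of the resulting functions. For fixed $\phi$, the Hessian of $s\mapsto b(\phi)b(\phi+s)$ is, almost everywhere,
\[
b(\phi)b''(\phi+s)=(bb'')(\phi+s)-\ip{b'(\phi+s)}{s}\,b''(\phi+s)+O(|s|^2).
\]
This is an affine function of $s$ up to $O(|s|^2)$. Integrating twice, we find that uniformly in $\phi$,
\begin{equation}\label{eq:taylor}
b(\phi)b(\phi+s)=b(\phi)^2+(\text{terms of degrees }1,2,3\text{ in }s)+O(|s|^4).
\end{equation}
The coefficients are bounded because $b$ is. Multiply the functions $b$ by smooth cutoffs of small support whose squares form a partition of unity on the torus, and extend periodically. This preserves (\ref{eq:taylor}) and the $C^{1,1}$ bounds, so we may assume that all the $b$ are periodic.

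Let $\chi$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]^n$ and equals $1$ near $0$. It has integral $1$, and all its moments of positive order vanish. For an integer $r\ge\ell$, let $b_r$ be the convolution of $b$ with $r^n\chi(r\,\cdot)$. It is a trigonometric polynomial of degree at most $r$ in each variable. We have $b_r-b=O(r^{-2})$, and (\ref{eq:taylor}) gives $bb_r=b^2+O(r^{-4})$. Hence
\[
b_r^2=2bb_r-b^2+(b_r-b)^2=b^2+O(r^{-4}).
\]
So $E=F-\sum b_r^2$ has degree at most $2r$ in each variable, and $\|E\|\le Cr^{-4}$.

Let $\Phi_j$ denote convolution with the Fej\'er kernel, whose multiplier is $(1-|k|/j)_+$. On univariate trigonometric polynomials of degree at most $2r$, the operator $I-\Phi_{8r}=\frac14(I-\Phi_{2r})$ has norm at most $\frac12$. Thus $\Phi_{8r}$ has an inverse of norm at most $2$ there. Applying this in each variable shows that $2^n\|E\|+E$ is the convolution of a nonnegative function with a product of Fej\'er kernels. Such a product is a sum of squares, and so is the convolution. Choosing $r$ of order $\eps^{-1/4}$, we conclude that $F+\eps$ is a sum of squares of trigonometric polynomials of degree $O(r)$.

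Average over the sign changes $\phi_j\mapsto-\phi_j$ and put $x_j=\cos\phi_j$. We get
\[
p+\eps=\sum_{I\subset\{1,\dots,n\}}\sigma_I(x)\prod_{j\in I}(1-x_j^2),
\]
with $\sigma_I$ sos of degree $O(r)$. On the sphere, $1-x_j^2=\sum_{i\ne j}x_i^2$, so $p+\eps$ agrees there with an sos polynomial of degree $O(r)$. After averaging over $x\mapsto-x$, each squared polynomial is even or odd, and can be homogenized with powers of $|x|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $P\succeq P'$ if $P-P'$ is sos, and let $s=\deg V$. Choose $\alpha,\mu>0$ so that $H_0=V^2-\alpha|x|^{2s}$ and $\alpha|x|^{2s}-\mu H_0$ are positive definite. By Theorem~\ref{thm:Sch}, both become sos after multiplication by some $V^{2j}$. Put $P=\alpha V^{2j}|x|^{2s}$ and $H=V^{2j}H_0$. These forms depend only on $V$, and
\[
P+H=V^{2j+2},\qquad P\succeq\mu H\succeq0 .
\]

Fix a mode and let $p=-V\ip{\nabla V}{f_i}$, a form of bounded even degree $\ell$. After scaling $p$ and $\eps$ by constants, we have $2\eps\le p\le1$ on the sphere. Put $p_1=p-\eps|x|^\ell$. By Lemma~\ref{lem:sphere}, $P^\nu p_1\succeq0$ for all $\nu\ge N$, where $N=\lceil C\eps^{-1/4}\rceil$. Also $p_1\succeq-C_0|x|^\ell$ for a constant $C_0$, because $|x|^\ell$ is interior to the sos cone. Enlarge $C$ so that $2^N\eps\ge C_0$.

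Let $K=\lceil(2+4/\mu)N\rceil$ and $t_\nu=\binom K\nu P^\nu H^{K-\nu}$. For $\nu<N$,
\[
\binom K{\nu+N}\Big/\binom K\nu\ge\Bigl(\frac{K-2N}{2N}\Bigr)^N\ge(2/\mu)^N .
\]
Together with $P^N\succeq\mu^NH^N$, this gives $t_{\nu+N}\succeq2^Nt_\nu$. Therefore
\[
V^{(2j+2)K}p=\sum_{\nu=0}^Kt_\nu\bigl(p_1+\eps|x|^\ell\bigr)\succeq|x|^\ell\sum_{\nu<N}\bigl(\eps\,t_{\nu+N}-C_0t_\nu\bigr)\succeq0 .
\]
For even $k\ge(2j+2)K+2$, the form $V^k$ is a square, and $-\ip{\nabla V^k}{f_i}$ is a positive multiple of the sos form $V^{k-2}p$. Both are positive definite, and $K=O(\eps^{-1/4})$.
\end{proof}

\begin{remark}
The dimensions in Theorem~\ref{thm:hilbert} are optimal. We do not claim this for the dimensions $10$ and $40$ in Theorems~\ref{thm:switched} and~\ref{thm:lower}. In particular, we have not determined the rate of blow-up for cubic vector fields on $\R^4$.
\end{remark}

\end{document}
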